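# Polynomial Profiling for Ultra High Dimensional Variable Selection with More Factors than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor profiling (Wang, 2012) uses a projection to remove $d$ latent factors from a regression with $p$ predictors and $n$ observations. For fixed $d$ and fixed model size, it estimates all coefficients with uniform error $O_p(\sqrt{\log p/n})$. Once $d\ge n$, the projection leaves no data. We replace it by a polynomial filter and find the minimax uniform error for every $d$, without assuming sparsity. Write $N=n/\log p$. Up to $d=n+n/\log N$, the error has exact order $\{\log p/\max(n-d,\,n/\log N)\}^{1/2}$. Beyond that point it is $N^{-\omega/2}$ up to logarithmic factors, where $\omega<1$ is a ratio of elliptic integrals. In Wang's dimensional regime, consistency is therefore possible exactly when $d\le n^{1+o(1)}$. Under a sparse eigenvalue bound, the $k$ largest errors have joint minimax size $(k\log p/n)^{\omega/2}$, again up to logarithms. Hence the signal strengths needed for exact and for approximate selection differ by a power of the model size. The upper bounds are attained in polynomial time.

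KEY WORDS: Endogeneity; Factor Profiling; Many Factors; Minimax Rate; Selection Consistency; U-Statistics

## 1. INTRODUCTION

Ultra high dimensional predictors are often driven by latent factors, which may also enter the regression error. Marginal screening (Fan and Lv, 2008) then faces both collinearity and endogeneity. Wang (2012) treated the two problems together by projecting the estimated factors out of the data. His main result, Theorem 3, bounds the largest error of the resulting marginal estimators by $O_p(\sqrt{\log p/n})$. It assumes a fixed number of pervasive factors, a fixed model size, and $\log p\asymp n^{\hbar}$ with $0<\hbar<1$.

Later work has mostly combined factor adjustment with penalization. Kneip and Sarda (2011), Fan et al. (2020) and Fan et al. (2024) adjust for principal components. Ćevid et al. (2020) and Guo et al. (2022) shrink the large singular values of the design. Wang and Shah (2025) allow nonlinear links and boundedly many factors of strength at least of order $\max\{p^{5/6},p(\log p/n)^{1/6}\}$. To our knowledge, none of these theories covers $d\ge n$ or shows how the optimal error depends on $d$. Projection cannot reach that range, because each factor costs it one observation, even when the factors are observed.

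This article introduces polynomial profiling (PP), which filters the factors without estimating them. PP keeps the rate $\sqrt{\log p/n}$ whenever $\limsup d/n<1$, for any model size and any $\log p=o(n)$, and without pervasiveness. It loses only a factor $\{\log(n/\log p)\}^{1/2}$ at $d=n$, and it remains consistent for some sequences with $d/n\to\infty$. Lower bounds show that these losses are unavoidable. A sequential version allows correlated idiosyncratic components.

The closest methods concern a single functional of a regression on many *observed* covariates. Kong and Valiant (2018) estimate the noise variance by combining path U-statistics with polynomial approximation, and they give lower bounds at fixed accuracy. We borrow their construction, which is related to the higher order influence functions of Robins et al. (2008). See also Verzelen and Gassiat (2018) and Chen et al. (2024). Lu (2026) studies minimax estimation of a linear functional in proportional dimension under an eigenvalue bracket like ours. We could consult only the formulation of that paper, and we claim no priority for statements about one functional, including the form of the exponent.

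Variable selection requires control of exponentially many functionals at once, and here the covariates to be removed are latent. Our two main tools address this. The first is a sub-Gaussian moment bound for path U-statistics that has no exponential or factorial loss in their order. The second is an exact score identity for the latent Gram matrix, which controls events of probability as small as $p^{-ck}$.

Section 2 constructs the filter, and Section 3 gives the estimation and selection results. Section 4 tabulates the exponent, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. POLYNOMIAL PROFILING THEORY

### 2.1. Model and Notations

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, from the model of Wang (2012),
$$Y_i=X_i^\top\theta+Z_i^\top\alpha+\tilde\varepsilon_i,\qquad X_i=BZ_i+\widetilde X_i. \tag{2.1}$$
Here $Z_i\sim N(0,I_d)$ is latent, $B\in\mathbb R^{p\times d}$ is unknown, and $\Psi=\operatorname{cov}(\widetilde X_i)$. Equivalently, $Y_i=Z_i^\top\gamma+\widetilde Y_i$, where $\gamma=B^\top\theta+\alpha$ and $\widetilde Y_i=\widetilde X_i^\top\theta+\tilde\varepsilon_i$. Stacking the observations gives $\mathbb X,\mathbb Y,\mathbb Z,\widetilde{\mathbb X},\widetilde{\mathbb Y}$. The true model is $\mathcal M_T=\{j:\theta_j\ne0\}$.

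We measure the error by
$$\|v\|_{(k)}=\max_{|S|=k}\Big(\sum_{j\in S}v_j^2\Big)^{1/2}.$$
The case $k=1$ is the uniform error in Wang's theorem.

Conditions (A1)–(A3) of Appendix A define a parameter class $\Theta_k$. In particular, the eigenvalues of $B^\top B$ lie in $[\lambda/\kappa,\lambda]$ for a fixed $\kappa>1$. Put
$$N=\frac{n}{k\log p},\qquad M=\lceil\kappa\log N\rceil,\qquad \delta=\max\Big(\frac dn,\frac12\Big),\qquad \varrho=1-\frac1\kappa .$$
Constants $c,C>0$ depend only on the fixed constants in (A1)–(A3), and all statements are for sufficiently large $n$. We write $(n)_m=n!/(n-m)!$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbol $\sum^*$ denotes a sum over distinct indices.

### 2.2. The Profiling Matrix

Let $K=\mathbb X\mathbb X^\top/(\lambda+1)$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define $A_0=I/n$ and
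$$A_m=\frac1{(n)_{m+1}}\sum^*_{i_0,\dots,i_m}K_{i_0i_1}K_{i_1i_2}\cdots K_{i_{m-1}i_m}\,e_{i_0}e_{i_m}^\top .$$
For $g=(g_0,\dots,g_M)$, set
$$Q_g(z)=g_0-(1-z)\sum_{m\ge1}g_mz^{m-1},\qquad P_g(t)=Q_g(1-t)=\sum_{m=0}^M\eta_mt^m . \tag{2.2}$$
Taking $g_0=1$, we define the profiling matrix and the profiled moments by
$$A=\sum_{m=0}^M\eta_mA_m,\qquad \hat\rho=\mathbb X^\top A\mathbb Y,\qquad \widehat\Psi=\mathbb X^\top A\mathbb X .$$

In expectation, a component of $X_i$ with scaled eigenvalue $t$ receives the weight $P_g(t)$. The idiosyncratic components have $t$ near zero and are retained. The factors are suppressed if $Q_g$ is small on $[0,\varrho]$. With $\bar g_m=\max_{l\ge m}|g_l|$, the bias and the noise of this filter are summarized by
$$\mathcal E(g)=\max_{[0,\varrho]}|Q_g|+V(g),\qquad V(g)=\Big(\frac1N\sum_{m=0}^M\delta^m\bar g_m^2\Big)^{1/2}.$$

**Theorem 1.** *Assume (A1)–(A3), and fix $g$ with $g_0=1$. With probability at least $1-p^{-3}$, all unit vectors $u,v$ with at most $k$ nonzero entries satisfy*
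$$|u^\top(\hat\rho-\Psi\theta)|+|u^\top(\widehat\Psi-\Psi)v|\le C\mathcal E(g).$$

The proof is in Appendix C.

### 2.3. Choosing the Polynomial

From now on, $g$ minimizes the convex function $\mathcal E$ subject to $g_0=1$, and $\mathcal E^*$ denotes the minimum. For $\delta>1$, define
$$\omega=\frac{I(1)}{I(\sqrt\delta)}\in(0,1),\qquad I(z)=\int_\varrho^z\frac{dx}{\sqrt{x(x-\varrho)(\delta-\varrho x)}} . \tag{2.3}$$
Lemma L2 shows that $\omega\asymp1/\log(e\delta)$. The two basic rates are
$$R_0=\Big\{\frac{k\log p}{\max(n-d,\ n/\log N)}\Big\}^{1/2},\qquad R_1=\Big(\frac{k\log p}{n}\Big)^{\omega/2}.$$
If $d\le n+n/\log N$, set $\overline R=\underline R=R_0$. Otherwise, set
$$\overline R=R_1\log^2(e/R_1),\qquad \underline R=\max\{R_0,\ R_1/\log(e/R_1)\}.$$

**Theorem 2.** *As $N\to\infty$, $\mathcal E^*\le C\overline R$ for every $d$. If $d\le n+n/\log N$, the choice $g=(1,\dots,1)$ already attains this bound.*

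The proof is in Appendix D.

## 3. PROFILED VARIABLE SELECTION

### 3.1. Independent and Sequential Screening

When $\Psi$ is diagonal, as in Wang (2012), we use the marginal estimators
$$\hat\theta_j=\hat\rho_j/\max(\widehat\Psi_{jj},\sigma_0^2),$$
where $\sigma_0^2$ is the lower variance bound in (A1). Apart from this truncation, they are Wang's estimators with $A$ in place of the projection.

For general $\Psi$, we use iterative hard thresholding with an enlarged model size, as in Jain et al. (2014). Starting from $\theta^{(0)}=0$, obtain $\theta^{(t+1)}$ by retaining the $k+\lceil k/\sigma_0^4\rceil$ entries of
$$\theta^{(t)}+\hat\rho-\widehat\Psi\theta^{(t)}$$
that are largest in absolute value.

**Theorem 3.** *Assume (A1)–(A3). The following hold with probability at least $1-p^{-3}$.*

*(a) If $\Psi$ is diagonal, then $\|\hat\theta-\theta\|_{(k)}\le C\mathcal E^*\le C\overline R$, whatever the size of $\mathcal M_T$.*

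*(b) For general $\Psi$, if $|\mathcal M_T|\le k$ and $\overline R\to0$, then $\|\theta^{(n)}-\theta\|\le C\overline R$.*

The proof is in Appendix E. To apply part (a) to selection, suppose every nonzero $|\theta_j|$ is at least $\vartheta$. Let $\widehat{\mathcal M}=\{j:|\hat\theta_j|\ge\vartheta/2\}$. Each misclassified predictor has estimation error at least $\vartheta/2$, so
$$\min\{k,\ |\widehat{\mathcal M}\triangle\mathcal M_T|\}\le C\overline R^2/\vartheta^2 . \tag{3.1}$$
With $k=1$, this gives exact selection once $\vartheta$ exceeds a constant multiple of $\overline R$.

### 3.2. Optimality

The next theorem, proved in Appendix F, applies to all procedures, including those that know $d$, $\lambda$, $\Psi$ and the model size. Its condition $4\lambda d\le p$ is mild, since $\Theta_k$ is empty unless $\lambda d\le\kappa p$.

**Theorem 4.** *Let $n,p,k,\lambda$ obey (A2)–(A3), and let $4\lambda d\le p$. Suppose $k=1$ or $d\ge n/2$. There is a level $\vartheta\ge c\underline R/\sqrt k$ with the following property. For every selector $\widehat{\mathcal M}$, some parameter in $\Theta_k$, with $\Psi=I/2$ and exactly $k$ nonzero coefficients all equal to $\vartheta$, satisfies*
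$$P\big(|\widehat{\mathcal M}\triangle\mathcal M_T|\le k/2\big)\le p^{-ck}.$$
*Consequently, every estimator $\check\theta$ satisfies, at some such parameter,*
$$P\big(\|\check\theta-\theta\|_{(k)}\ge c\underline R\big)\ge1-p^{-ck}.$$
*If $d\ge n/2$, the parameter can be taken in $\Theta_{k'}$ for any prescribed $k'\ge k$ with $k'\log p=o(n)$.*

Theorems 3 and 4, together with $\omega\asymp1/\log(e\delta)$, show how many factors can be removed.

**Corollary 1.** *Let $k=1$ and $4\lambda d\le p$. Consider $\max_j|\check\theta_j-\theta_j|$, uniformly over the members of $\Theta_1$ with diagonal $\Psi$.*

*(a) The rate $\sqrt{\log p/n}$ is attainable if and only if $\limsup d/n<1$.*

*(b) At $d=n$, the minimax rate is $\{\log p\cdot\log(n/\log p)/n\}^{1/2}$.*

*(c) Consistency is possible if and only if $\log(2+d/n)=o\{\log(n/\log p)\}$. For $\log p\asymp n^\hbar$, this means $d\le n^{1+o(1)}$.*

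Now let $d/n$ tend to a constant above one, and consider models in $\Theta_k$ with diagonal $\Psi$ and $|\mathcal M_T|\le k$. Apply (3.1) and Theorem 4, first with index $1$ and then with index $k$. Up to powers of $\log(n/\log p)$, the necessary and sufficient signal strengths are
$$\Big(\frac{\log p}n\Big)^{\omega/2}\ \text{ for exact selection},\qquad k^{-(1-\omega)/2}\Big(\frac{\log p}n\Big)^{\omega/2}\ \text{ for at most $k/2$ mistakes}.$$
The factors can disguise one coefficient of the first size, but they cannot disguise $k$ such coefficients at once. A coordinatewise analysis would miss this separation.

### 3.3. Tuning and Computation

The number of factors need not be known for Theorem 3(a). The bound $\mathcal E^*=\mathcal E^*(d)$ is nondecreasing in $d$, and an estimator tuned to any $d'\ge d$ has error at most $C\mathcal E^*(d')$. Following Lepski (1990), take the smallest $d''$ for which the balls of these radii around the estimators with $d''\le d'\le n^2$ have a common point. By a union bound, that point has error at most $2C\mathcal E^*(d)$ with probability at least $1-1/p$, provided $d\le n^2$. For larger $d$, no consistent estimator exists.

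The strength $\lambda$ can be estimated in the pervasive case $\operatorname{tr}(B^\top B)\ge b_0p$, with $b_0>0$ fixed. Let $\hat\lambda$ be the average of $(X_{2i-1}^\top X_{2i})^2/p$ over $i\le n/2$. Its mean is $\operatorname{tr}\{\operatorname{cov}(X_i)^2\}/p\in[b_0\lambda/\kappa,\lambda+1]$, and its relative variance is $O(1/n)$. Round $2\kappa\hat\lambda/b_0$ up to a power of two. With probability tending to one, the result is one of boundedly many values, each satisfying (A2) with $16\kappa^2/b_0$ in place of $\kappa$. This change affects $\omega$ but not $R_0$.

Finally, the sums defining $A_m$ can be approximated by color coding (Alon et al., 1995), as in Hopkins and Steurer (2017). Appendix C shows that this preserves Theorems 1 and 3 and takes time polynomial in $n$ and $p$ for fixed $\kappa$.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (2.3). For example, with twice as many factors as observations and $\kappa=2$, the best uniform error is about $(\log p/n)^{0.39}$. We have not run simulations and make no claim about finite sample performance.

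Table 1: The exponent $\omega$.

| | $d/n=2$ | $d/n=4$ | $d/n=16$ |
|---|---|---|---|
| $\kappa=2$ | 0.78 | 0.66 | 0.51 |
| $\kappa=4$ | 0.63 | 0.49 | 0.36 |

## 5. CONCLUDING REMARKS

Latent factors can be removed even when they outnumber the observations, at a cost described by $R_0$ and $R_1$. Our bounds match up to constants for $d\le n+n/\log N$. For larger $d$, they leave a gap of at most $\log^3(e/R_1)$.

Three other limitations remain. The proofs use normality and factors of comparable strength. The lower bounds treat the marginal variances as unknown and bounded by one, so they do not cover the subclass where these are known to equal one. Lastly, the running time is polynomial of a high degree, and a practical algorithm would be valuable.

## REFERENCES

Alon, N., Yuster, R., and Zwick, U. (1995), "Color-coding," *Journal of the ACM*, 42, 844–856.

Bandeira, A. S. and van Handel, R. (2016), "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *The Annals of Probability*, 44, 2479–2506.

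Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020), "Spectral deconfounding via perturbed sparse linear models," *Journal of Machine Learning Research*, 21.

Chen, X., Liu, L., and Mukherjee, R. (2024), "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv:2408.06103.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Fan, J., Ke, Y., and Wang, K. (2020), "Factor-adjusted regularized model selection," *Journal of Econometrics*, 216, 71–85.

Fan, J., Lou, Z., and Yu, M. (2024), "Are latent factor regression and sparse regression adequate?" *Journal of the American Statistical Association*, 119, 1076–1088.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

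Feldheim, O. N. and Sodin, S. (2010), "A universality result for the smallest eigenvalues of certain sample covariance matrices," *Geometric and Functional Analysis*, 20, 88–123.

Guo, Z., Ćevid, D., and Bühlmann, P. (2022), "Doubly debiased lasso: high-dimensional inference under hidden confounding," *The Annals of Statistics*, 50, 1320–1347.

Hopkins, S. B. and Steurer, D. (2017), "Efficient Bayesian estimation from few samples: community detection and related problems," *Proceedings of FOCS*.

Jain, P., Tewari, A., and Kar, P. (2014), "On iterative hard thresholding methods for high-dimensional M-estimation," *Advances in Neural Information Processing Systems*, 27.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Kneip, A. and Sarda, P. (2011), "Factor models and variable selection in high-dimensional regression analysis," *The Annals of Statistics*, 39, 2410–2447.

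Kong, W. and Valiant, G. (2018), "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Lu, J. (2026), "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

Verzelen, N. and Gassiat, E. (2018), "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 24, 3683–3710.

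Wang, H. (2012), "Factor profiled sure independence screening," *Biometrika*, 99, 15–28. Our numbering follows the manuscript version, "Factor profiling for ultra high dimensional variable selection."

Wang, Y. and Shah, R. D. (2025), "Latent confounding in high-dimensional nonlinear models," arXiv:2508.06274.

## APPENDIX

### Appendix A. Technical Conditions

Fix $\kappa>1$, $0<\sigma_0^2\le1/2$ and $\phi\ge1$.

(A1). *(Normality)* $Z_i$, $\widetilde X_i$ and $\tilde\varepsilon_i$ are independent, centered and normal. The eigenvalues of $\Psi$ lie in $[\sigma_0^2,1]$. Moreover, $\operatorname{var}(Y_i)\le1$ and $\operatorname{var}(X_{ij})\le1$ for all $j$.

(A2). *(Factor Strength)* The eigenvalues of $B^\top B$ lie in $[\lambda/\kappa,\lambda]$, where $\lambda\ge(n+\sqrt{p/n})\log^4n$.

(A3). *(Dimensions)* We have $p\ge n$ and $N\to\infty$. For every unit vector $u$ with at most $k$ nonzero entries, $\operatorname{var}(u^\top X_i)\le\phi$.

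The last requirement is automatic for $k=1$. The class $\Theta_1$ contains the setting of Wang (2012), where $d$ is fixed and $\lambda\asymp p$. Normality of $\tilde\varepsilon_i$ is also used in his proof.

We use three standard facts.

(F1). A product of Wick monomials in independent standard normal variables has expectation equal to the number of perfect matchings of their factors in which matched factors are the same variable and belong to different monomials (Janson, 1997, Theorem 3.12).

(F2). For $m\ge m'$, the singular values of an $m\times m'$ standard normal matrix lie within $\sqrt{m'}+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

(F3). Let $F$ be a polynomial with $|F|\le a$ on an interval inside a disc and $|F|\le b$ on the boundary circle. Then $|F(z)|\le a^{1-w(z)}b^{w(z)}$ in the slit disc, where $w$ is harmonic with boundary values $0$ on the interval and $1$ on the circle. The same holds for $F$ analytic near the closed disc. This is the two-constant theorem (Ransford, 1995, Section 4.3).

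### Appendix B. Important Lemmas

The proof of the first lemma contracts paths to diagrams, as in Feldheim and Sodin (2010). It counts the diagrams by comparison with a smaller Gaussian matrix, an idea taken from Bandeira and van Handel (2016).

**Lemma L1.** *Let $\xi_1,\dots,\xi_n$ be independent standard normal vectors, $\Delta_i=\xi_i\xi_i^\top-I$, and $\|a\|,\|b\|\le1$. Let $w_j\in[0,1]$ satisfy $\sum_jw_j^2\le D$. Consider*
$$H=\sum_{r=1}^m\frac1{(n)_r}\sum^*_{i_1,\dots,i_r}\ \sum_{j_0,\dots,j_r}\psi_r(i,j)\,a_{j_0}\Delta_{i_1}(j_0,j_1)\cdots\Delta_{i_r}(j_{r-1},j_r)\,b_{j_r},$$
*with nonrandom coefficients satisfying $|\psi_r(i,j)|\le\zeta_rw_{j_1}\cdots w_{j_{r-1}}$. There are absolute constants $c,C$ such that, for every even $q\ge2$ with $qm^{13}\le c\min(n,D)$,*
$$\|H\|_q^2\le\frac{Cq}n\sum_{r=1}^m\zeta_r^2(D/n)^{r-1}.$$

PROOF. Put $n_*=\min(n,D)$ and $y_r=\zeta_rn^{-1/2}(D/n)^{(r-1)/2}$. By scaling, assume $\sum y_r^2=1$. We must show that $EH^q\le(Cq)^{q/2}$.

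*The 1st Step.* Since the $i$'s are distinct, each product of $\Delta$'s is a Wick monomial with $2r$ factors. Draw it as a path with vertex labels $j_0,i_1,j_1,\dots,i_r,j_r$, whose edges represent the variables $\xi_{ij}$.

Expand $EH^q$ by (F1), bound all coefficients in absolute value, and then drop the distinctness requirement. This leaves a sum over orders $r_1,\dots,r_q$, over matchings of edges from different paths, and over compatible labels.

A matching glues $i$-ends to $i$-ends and $j$-ends to $j$-ends. It thereby partitions the vertices into classes with a common label. A class is either *closed*, meaning a cycle of interior vertices, or *open*, meaning a chain that joins two path endpoints. Summing over the label of an open class gives at most $1$, by the Cauchy–Schwarz inequality. A closed class has at least two vertices, because edges of the same path are never matched. It therefore gives at most $n$ for an $i$-class and at most $D$ for a $j$-class.

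Call an interior vertex *regular* if it lies in a closed class of size two, and *singular* otherwise. Let $s$ be the number of singular vertices and $f\le s/3$ the number of closed classes that they form.

Assign the weight $\sqrt n$ to each interior $i$-vertex and $\sqrt D$ to each interior $j$-vertex. Relative to these weights, a class with $v$ interior vertices contributes at most $n_*^{1-v/2}$ if closed and at most $n_*^{-v/2}$ if open. Since $(n)_r\ge n^r/2$,
$$EH^q\le2^q\sum_{r_1,\dots,r_q}\ \sum_{\text{matchings}}y_{r_1}\cdots y_{r_q}\,n_*^{f-s/2}. \tag{B.1}$$

*The 2nd Step.* Cut the paths at the singular vertices. This gives $\ell=q+s$ segments, where $\ell\le2mq\le n_*$. If two edges are glued at regular vertices, the other two edges at those vertices are also glued. Hence the segments are glued in pairs of equal length, each pair in one of two orientations.

Shrink every segment to one edge and call the result the *skeleton*. The skeleton determines $s$ and $f$. Together with the lengths of the paired segments, it determines the original term.

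Fix a skeleton and sum over these lengths. A pair consisting of two whole paths contributes $\sum_ry_r^2=1$. At most $2s$ segments are not whole paths, so there are at most $2s$ other pairs. Each has at most $2m$ possible lengths. Since $y_r\le1$, the sum of $y_{r_1}\cdots y_{r_q}$ is at most $(2m)^{2s}$.

*The 3rd Step.* There are at most $2^\ell$ ways to divide $\ell$ edges into path lengths $\ell_1,\dots,\ell_q$. Fix one. Let $\mathcal W$ be the symmetric $\ell\times\ell$ centered normal matrix with $E\mathcal W_{uv}\mathcal W_{u'v'}=1_{\{u=u',v=v'\}}+1_{\{u=v',v=u'\}}$. Wick's formula and (F2) give
$$\sum_{\text{oriented matchings}}\ell^{f}=E\prod_{v=1}^q(\mathcal W^{\ell_v})_{11}\le E\|\mathcal W\|^\ell\le(C\ell)^{\ell/2}.$$
Our skeletons satisfy $n_*^f\le\ell^f(n_*/\ell)^{s/3}$. For a given $s$, their total weight $n_*^{f-s/2}$ is therefore at most $C^\ell\ell^{q/2}(\ell/n_*)^{s/6}$. Using $\ell^{q/2}\le q^{q/2}e^{s/2}$ in (B.1), we obtain
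$$EH^q\le(Cq)^{q/2}\sum_{s\ge0}\big\{Cm^2(2mq/n_*)^{1/6}\big\}^s .$$
The series is at most $2$ when $c$ is small enough. ∎

**Lemma L2.** *Let $\delta>1$ and $\Omega=\{|z|<\sqrt\delta\}\setminus[0,\varrho]$. Let $w$ be harmonic on $\Omega$, equal to $0$ on the slit and $1$ on the circle. Let $\Phi$ map $\Omega$ conformally onto an annulus with radii $1$ and $\mu>1$, sending the slit to the inner circle, with $\Phi(1)>0$. Then*
$$w(1)=\omega\asymp1/\log(e\delta),\qquad \Phi(1)=\mu^\omega\le C .$$

PROOF. The Schwarz–Christoffel integral $I(z)$ maps the upper half plane onto a rectangle. Extend its real part by conjugation symmetry. This function is harmonic off $[0,\varrho]\cup[\delta/\varrho,\infty]$, zero on the first slit, and constant on the second. The reflection $z\mapsto\delta/\bar z$ exchanges the slits, so the function equals half that constant on $|z|=\sqrt\delta$. Hence $w(1)=I(1)/I(\sqrt\delta)$. Also $w=\log|\Phi|/\log\mu$, which gives $\Phi(1)=\mu^\omega$.

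Let $\mathcal G(z)=\log|x+\sqrt{x^2-1}|$, with $x=2z/\varrho-1$, be the Green function of the complement of $[0,\varrho]$. Its minimum $\mathcal G_-$ and maximum $\mathcal G_+$ on the circle both have order $\log(e\delta)$. The maximum principle gives
$$\mathcal G(1)/\mathcal G_+\le\omega\le\mathcal G(1)/\mathcal G_- .$$
Finally, $\Omega\subset\{0<\mathcal G<\mathcal G_+\}$, so monotonicity of the modulus of ring domains gives $\log\mu\le\mathcal G_+$. Thus $\omega\log\mu\le C$. ∎

The next lemma follows the duality approach of Polyanskiy and Wu (2019).

**Lemma L3.** *Let $d\ge n/2$. There are integers $1\le L\le M$ and $J\le L+2$, nodes $z_1,\dots,z_J\in[0,\varrho-n^{-1/4}]$, nonzero weights $\nu_1,\dots,\nu_J$, and $\nu_0\in[c\underline R,2]$ with the following property. If*
$$c_0=\sum_{l=0}^J\nu_l,\qquad c_m=-\sum_{l=1}^J\nu_l(1-z_l)z_l^{m-1}\quad(m\ge1),$$
*then*
$$\sum_{l=1}^J|\nu_l|\le\frac1L,\qquad \sum_{m=0}^Lc_m^2\delta^{-m}\le\frac1N,\qquad (z_l/\sqrt\delta)^L\le N^{-1/2}. \tag{B.2}$$

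PROOF. For a length $h$ and a degree $L$, define
$$\nu_0=\min_{g\in\mathbb R^{L+1},\,g_0=1}\Big\{\frac1L\max_{[0,h]}|Q_g|+\Big(\frac1N\sum_{m=0}^L\delta^mg_m^2\Big)^{1/2}\Big\}. \tag{B.3}$$
Taking $g=(1,0,\dots,0)$ shows that $\nu_0\le2$.

The functional $g\mapsto\nu_0g_0$ is dominated by the norm in braces. By the Hahn–Banach theorem,
$$\nu_0g_0=-\int Q_g\,d\nu+\sum_{m=0}^Lc_mg_m$$
for a signed measure $\nu$ on $[0,h]$ with total variation at most $1/L$, and numbers $c_m$ with $\sum c_m^2\delta^{-m}\le1/N$. By Carathéodory's theorem, $\nu$ may be taken to have at most $L+2$ atoms. Comparing coefficients gives the stated formulas for $c_m$.

It remains to choose $h\le\varrho-n^{-1/4}$ and $L$ with $(h/\sqrt\delta)^L\le N^{-1/2}$ so that $\nu_0$ is large. Below, $g$ is a minimizer in (B.3), extended by zeros.

First take $h=\min(\varrho/2,1/4)$ and $L=\lceil\log N\rceil$. We claim that $\nu_0\ge cR_0$. Since $R_0^2\le\log N/N$, we may suppose $\nu_0^2\le\log N/N$. Then $|g_m|\le2^{m/2}\sqrt{\log N}$, and $|Q_g|\le N^{-1/3}$ on $[0,h]$. Hence
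$$F(z)=\frac{Q_g(z)}{1-z}=\sum_{m\ge1}(1-g_m)z^{m-1}$$
is bounded by $C\sqrt{\log N}$ on $|z|\le1/2$ and by $2N^{-1/3}$ on $[0,h]$. By (F3), $|F|\le N^{-c}$ on $|z|=1/3$. Cauchy's estimate then gives $g_m\ge1/2$ for all $m\le c'\log N$. Therefore
$$N\nu_0^2\ge\frac14\sum_{m\le c'\log N}\delta^m\ge c\min\{(1-\delta)_+^{-1},\log N\}=cNR_0^2 .$$

For $\delta>1$, we can instead take $h=\varrho-n^{-1/4}$ and
$$L=\Big\lceil\frac{\log N}{\log(\delta/\varrho^2)}\Big\rceil . \tag{B.4}$$
Here $L\le M$, and $L\asymp\log(e/R_1)$ by Lemma L2. Markov's polynomial inequality gives $\max_{[0,\varrho]}|Q_g'|\le2L^2\varrho^{-1}\max_{[0,\varrho]}|Q_g|$. Since $L^2n^{-1/4}\to0$, it follows that $|Q_g|\le2L\nu_0$ on $[0,\varrho]$. On $|z|=\sqrt\delta$,
$$|Q_g|\le2\sum_m|g_m|\delta^{m/2}\le3L\sqrt N\nu_0 .$$
Now (F3) gives $1=Q_g(1)\le3L\nu_0N^{\omega/2}$, so $\nu_0\ge R_1/(3L)$. Take the better of the two choices. ∎

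### Appendix C. Proof of Theorem 1

*The 1st Step.* Write $X_i=\Gamma\xi_i$, where $\xi_i\sim N(0,I_{d+p+1})$ and $\Gamma=(B,\Psi^{1/2},0)$. Then $u^\top X_i=a^\top\xi_i$ with $a=\Gamma^\top u$, and $Y_i=b^\top\xi_i$ with $b=(\gamma,\Psi^{1/2}\theta,\operatorname{sd}(\tilde\varepsilon_i))$. For $\widehat\Psi$, take $b=\Gamma^\top v$ instead. In each case $\|a\|^2,\|b\|^2\le\phi$.

Put $T=\Gamma^\top\Gamma/(\lambda+1)$, so that $0\preceq T\preceq I$. The statistic $u^\top\hat\rho$ or $u^\top\widehat\Psi v$ equals
$$U=\sum_{m=0}^M\frac{\eta_m}{(n)_{m+1}}\sum^*a^\top\xi_{i_0}\xi_{i_0}^\top T\xi_{i_1}\xi_{i_1}^\top\cdots T\xi_{i_m}\xi_{i_m}^\top b. \tag{C.1}$$
Its mean is $a^\top P_g(T)b$.

Let $T_0=\operatorname{diag}(B^\top B/\lambda,0)$. Then $\|T-T_0\|\le4/\sqrt\lambda$. With $g_l=0$ for $l>M$,
$$P_g(t)=\sum_{l=0}^M(g_l-g_{l+1})(1-t)^l . \tag{C.2}$$
Thus $\|P_g(T)-P_g(T_0)\|\le8M^2\bar g_0/\sqrt\lambda\le CV(g)$ by (A2). Since $P_g(0)=1$, the number $a^\top P_g(T_0)b$ differs from the target $u^\top\Psi\theta$ or $u^\top\Psi v$ by at most $\phi\max_{[0,\varrho]}|Q_g|$. The bias is therefore at most $C\mathcal E(g)$.

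*The 2nd Step.* Work in an eigenbasis of $T$, and substitute $\xi_i\xi_i^\top=I+\Delta_i$ in (C.1). Then $U-EU$ has the form in Lemma L1, with orders $r\le M+1$.

Let $t_0,\dots,t_r$ be the eigenvalues indexed by $j_0,\dots,j_r$. Summing over the positions of the $r$ factors $\Delta$ in the $m$th term gives $t_1\cdots t_{r-1}$ times the complete symmetric polynomial of degree $m+1-r$ in $t_0,\dots,t_r$. That polynomial is the divided difference of $t^{m+1}$ at these points. Leibniz's rule for divided differences yields
$$\psi_r=t_0t_1\cdots t_{r-1}P_g[t_0,\dots,t_r]+t_1\cdots t_{r-1}P_g[t_1,\dots,t_r]. \tag{C.3}$$

For any $t_1,\dots,t_m,t_*\in[0,1]$, (C.2) gives
$$(-1)^mt_1\cdots t_mP_g[t_1,\dots,t_m,t_*]=\sum_{l_1,\dots,l_m\ge0}\ \prod_{x=1}^mt_x(1-t_x)^{l_x}\Big\{g_s-t_*\sum_{l\ge1}(1-t_*)^{l-1}g_{s+l}\Big\},$$
where $s=m+l_1+\dots+l_m$. The expression in braces is bounded by $2\bar g_m$ and vanishes if $s>M$. Put $w(t)=1-(1-t)^M\le\min(1,Mt)$. The display is then bounded by $2\bar g_m\prod_xw(t_x)$, and (C.3) gives
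$$|\psi_r|\le4\bar g_{r-1}\,w(t_1)\cdots w(t_{r-1}).$$

The matrix $T$ has at most $p$ nonzero eigenvalues, and at most $d$ of them exceed $1/\lambda$. By (A2), the sum of $w^2$ over its eigenvalues is at most
$$d+pM^2/\lambda^2\le D:=n\delta(1+1/M).$$
Also $(D/n)^m\le e\delta^m$ for $m\le M$.

Let $q$ be the smallest even integer above $8k\log p$. Then $q(M+1)^{13}/n\to0$, so Lemma L1 gives $\|U-EU\|_q\le CV(g)$. By Markov's inequality, $|U-EU|\le CV(g)$ outside an event of probability $e^{-q}$.

Take a $1/4$-net with at most $9^k$ points on the unit sphere of each set of $k$ coordinates. The union bound over all net points and pairs costs at most $2(9p)^{2k}e^{-q}\le p^{-3}$. Passing from the nets to the spheres costs a factor of two. This proves the theorem.

*The 3rd Step (computation).* For each $m$, color the observations independently and uniformly with $m+1$ colors. In $A_m$, retain only the paths with distinct colors, and multiply by $(m+1)^{m+1}/(m+1)!\le e^{m+1}$. The result is conditionally unbiased for $A_m$. Recursion over sets of colors computes it in $O(2^mn^3)$ operations.

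Fix the colorings and expand as in the second step. By (C.2), $|\eta_m|\le2^{M+2}\bar g_m$, and order $r$ arises only from $m\ge r-1$. Hence $|\psi_r|\le C^M\bar g_{r-1}t_1\cdots t_{r-1}$, and the constant term is at most $C^M\bar g_0$. Lemma L1 bounds the $L^q$ norm of the colored statistic by $C^M\sqrt N\,V(g)$.

Average over $J'$ independent colorings. Conditional symmetrization and Khintchine's inequality show that the average differs from $U$ by at most $C^{M}\sqrt{qN/J'}\,V(g)$ in $L^q$. Since $qN\le10n$ and $M=O(\log n)$, a choice $J'=n^{O(1)}$ makes this at most $V(g)$. The conclusion of the second step follows as before. ∎

### Appendix D. Proof of Theorem 2

Suppose $d\le n+n/\log N$, and take $g=(1,\dots,1)$. Then $Q_g(z)=z^M$ and $\varrho^M\le1/N$. Since $\delta^M\le C$,
$$NV(g)^2=\sum_{m=0}^M\delta^m\le C\min\{(1-\delta)_+^{-1},\log N\}\le CNR_0^2 .$$

Now suppose $\delta>1+1/\log N$, and take $L$ from (B.4). Then $(1-\delta^{-1/2})^{-1}\le CL$. In the notation of Lemma L2, let
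$$F=\Phi^j+\Phi^{-j},\qquad j=\lfloor\log\sqrt N/\log\mu\rfloor .$$
Uniqueness of the normalized conformal map gives $F(\bar z)=\overline{F(z)}$. At the slit, $|\Phi|\to1$, so $\operatorname{Im}F\to0$. By the reflection principle, $F$ extends analytically across the open slit. The endpoints are removable because $F$ is bounded.

Thus $F$ is analytic on $|z|<\sqrt\delta$. It is bounded by $2$ on $[0,\varrho]$ and by $2\sqrt N$ on the disc. Moreover, $F(1)\ge\Phi(1)^j\ge c/R_1$ by Lemma L2.

By Cauchy's estimate, the $m$th Taylor coefficient of $F/F(1)$ is at most $CR_1\sqrt N\delta^{-m/2}$ in absolute value. Let $g_m$ be the sum of the coefficients of order at least $m$. Then $g_0=1$, the function $F/F(1)$ is given by the infinite series for $Q_g$ in (2.2), and
$$|g_m|\le CLR_1\sqrt N\,\delta^{-m/2}.$$
Set $g_m=0$ for $m>L$. On $[0,\varrho]$, this changes $Q_g$ by at most $CLR_1\sqrt N(\varrho/\sqrt\delta)^L\le CLR_1$. The truncated sequence has $V(g)\le CL^{3/2}R_1$. Since $L\asymp\log(e/R_1)$, the theorem follows. ∎

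### Appendix E. Proof of Theorem 3

Work on the event in Theorem 1. Note that $\|\theta\|\le1/\sigma_0$, because $\theta^\top\Psi\theta\le\operatorname{var}(Y_i)\le1$.

For diagonal $\Psi$,
$$|\hat\theta_j-\theta_j|\le\sigma_0^{-2}\big(|\hat\rho_j-\Psi_{jj}\theta_j|+|\theta_j|\,|\widehat\Psi_{jj}-\Psi_{jj}|\big).$$
Taking the norm $\|\cdot\|_{(k)}$ and applying Theorem 2 proves (a).

For (b), let $v=\theta^{(t)}+\hat\rho-\widehat\Psi\theta^{(t)}$. Let $S$ be the retained set and $S'=S\cup\mathcal M_T$. The set $S\setminus\mathcal M_T$ has at least $k/\sigma_0^4$ elements, and the corresponding entries of $v$ dominate all discarded entries. Hence $\|v_{\mathcal M_T\setminus S}\|\le\sigma_0^2\|v_{S\setminus\mathcal M_T}\|$, which gives
$$\|\theta^{(t+1)}-\theta\|\le(1+\sigma_0^2)\|(v-\theta)_{S'}\| .$$
Next,
$$v-\theta=(I-\Psi)(\theta^{(t)}-\theta)+(\hat\rho-\Psi\theta)-(\widehat\Psi-\Psi)\theta^{(t)}.$$
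Split $S'$ and the support of $\theta^{(t)}$ into boundedly many sets of size at most $k$. Theorem 1 then gives
$$\|\theta^{(t+1)}-\theta\|\le(1-\sigma_0^4+C\overline R)\|\theta^{(t)}-\theta\|+C\overline R .$$
Since $\overline R\to0$, iterating $n$ times proves (b). ∎

### Appendix F. Proof of Theorem 4

We join a common null distribution to each alternative by a path, and then bound the speed of that path. Suppose first that $d\ge n/2$, and use the quantities in Lemma L3. Let $q$ be the largest even integer not exceeding $(k\log p)/8$.

*The 1st Step (the loadings).* Divide the factors into blocks $1,\dots,J$ of size $d_1=\lfloor d/(6L^2)\rfloor$ and a remaining block $0$. Put $\tau_0=1$ and $\tau_l=1-z_l$. Let $\mathcal T$ be the diagonal matrix equal to $\tau_l$ on block $l$.

Take $\Psi=I/2$. Draw the first $p_1=\lfloor4d\lambda(1-n^{-1/4}/2)\rfloor\le p$ rows of $B$ independently from $N(0,\mathcal T/(4d))$, and set the other rows to zero.

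Since $\sqrt{d/p_1}\le n^{-1/2}$ and $\tau_l\ge1/\kappa+n^{-1/4}$, (F2) shows that (A2) holds with probability tending to one. By (F2) and a union bound, every submatrix formed by $k'$ rows of $B$ also has norm at most $0.7$ with probability tending to one, whenever $k'\log p=o(n)$. This gives the predictor variance bounds in (A1) and (A3).

*The 2nd Step (the paths).* Fix $\gamma^0$ vanishing on block $0$, with $\|\gamma_l^0\|=L|\nu_l|/2$ on block $l\ge1$. Then $\|\gamma^0\|^2\le1/4$. Let $P_*$ be the law of the data, averaged over $B$, when $\theta=0$, $\gamma=\gamma^0$ and $\operatorname{var}(\widetilde Y_i)=1/2$.

For $S\subset\{1,\dots,p_1\}$ with $|S|=k$, let $B_{S,l}$ be the submatrix with rows $S$ and columns in block $l$. Call $B_S$ *good* if, for each $l\ge1$,

- the least singular value of $B_{S,l}$ is at least $c/L$; and
- the projection of $\gamma_l^0$ on the row space of $B_{S,l}$ has norm at most $\|\gamma_l^0\|/2$.

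By (F2) and Markov's inequality, this fails with probability at most $J(2e^{-cd_1}+4k/d_1)\to0$.

Let $u=k^{-1/2}(1,\dots,1)^\top\in\mathbb R^k$, and let $0\le t\le t_*$ for a small constant $t_*$. For good $B_S$, construct $\gamma_l(t)$ by adding $t\nu_lB_{S,l}^+u$ to the row space component of $\gamma_l^0$, where $+$ denotes the pseudoinverse. The added vector has norm at most $Ct\|\gamma_l^0\|$. We can therefore rescale the orthogonal component so that
$$\|\gamma_l(t)\|=\|\gamma_l^0\|,\qquad B_{S,l}\gamma_l(t)=B_{S,l}\gamma_l^0+t\nu_lu . \tag{F.1}$$

Set $\theta_S=2t\nu_0u$, $\theta_{S^c}=0$ and $\alpha=\gamma(t)-B^\top\theta$. Choose $\operatorname{var}(\tilde\varepsilon_i)$ so that $\operatorname{var}(\widetilde Y_i)=1/2$. Then $\operatorname{var}(Y_i)\le1$ and $\operatorname{cov}(\widetilde X_{iS},\widetilde Y_i)=t\nu_0u$.

Let $P_{S,t}$ be the resulting law, averaged over $B$ conditionally on $B_S$ being good. In particular, $P_{S,0}\le2P_*$.

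Put $G=\mathbb Z\mathcal T\mathbb Z^\top$. Given $(B_S,\mathbb Z,\mathbb X_S,\mathbb Y)$, the remaining columns of $\mathbb X$ are independent, with laws $N(0,G/(4d)+I/2)$ or $N(0,I/2)$. These laws depend only on $G$. It is therefore enough to study $(G,\mathbb X_S,\mathbb Y)$.

*The 3rd Step (a score identity).* Fix a good $B_S$. For a real symmetric matrix $\Xi$, a matrix $F\in\mathbb R^{n\times k}$ and $b\in\mathbb R^n$, write
$$\chi=\exp\big[\mathrm i\{\operatorname{tr}(\Xi G)+\operatorname{tr}(F^\top\mathbb X_S)+b^\top\mathbb Y\}\big],\qquad a=Fu,\qquad U_l=(I-2\mathrm i\tau_l\Xi)^{-1}-I .$$
For $x\sim N(0,I_n)$,
$$Ee^{\mathrm i\tau_lx^\top\Xi x+\mathrm iv^\top x}=\det(I-2\mathrm i\tau_l\Xi)^{-1/2}e^{-v^\top(I+U_l)v/2}. \tag{F.2}$$
Apply this to each column of $\mathbb Z$. By (F.1), only the cross terms between $F$ and $b$ depend on $t$. Including the idiosyncratic part, we obtain
$$E_t\chi=e^{-t\,a^\top\mathcal Fb}\,E_0\chi,\qquad \mathcal F=c_0I+\sum_{l=1}^J\nu_lU_l . \tag{F.3}$$
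The matrices $U_l$ commute and satisfy $U_l=\tau_lU_0-z_lU_0U_l$. Iterating this identity $L$ times gives
$$\mathcal F=\sum_{m=0}^Lc_m(-U_0)^m+(-U_0)^L\sum_{l=1}^J\nu_lz_l^LU_l . \tag{F.4}$$

Rotate each block so that the rows of $B_S$ and all the vectors $\gamma(t)$ are supported on its first $k+1$ coordinates. The other columns of $\mathbb Z$ enter $\chi$ only through $G$. Call them *free*. For a free column $x$ in block $l$, differentiating (F.2) twice gives
$$E\{(xx^\top-I)e^{\mathrm i\tau_lx^\top\Xi x}\}=U_l\,Ee^{\mathrm i\tau_lx^\top\Xi x}.$$

Let $W_m$ be the average of $(x_1x_1^\top-I)\cdots(x_mx_m^\top-I)$ over ordered tuples of distinct free columns in block $0$, with $W_0=I$. Let $\bar\Delta_l$ be the average of $xx^\top-I$ over the free columns in block $l$. Define
$$\Pi=\sum_{m=0}^L(-1)^mc_mW_m+(-1)^LW_L\sum_{l=1}^J\nu_lz_l^L\bar\Delta_l .$$
Independence and (F.4) give $E_t(\Pi\chi)=\mathcal F\,E_t\chi$.

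The rows of $(\widetilde{\mathbb X}_Su,\widetilde{\mathbb Y})$ are bivariate normal. Their precision matrix $O_t$ is bounded, because $\nu_0\le2$ and $t_*$ is small. Put
$$(y_1,y_2)=(\widetilde{\mathbb X}_Su,\widetilde{\mathbb Y})O_t,\qquad \Lambda_t=y_1^\top\Pi y_2-(O_t)_{12}\operatorname{tr}\Pi .$$
Gaussian integration by parts gives
$$E_t\big[\{y_1y_2^\top-(O_t)_{12}I\}\chi\mid\mathbb Z\big]=-ab^\top E_t(\chi\mid\mathbb Z).$$
Combining this with (F.3),
$$E_t(\Lambda_t\chi)=-a^\top\mathcal Fb\,E_t\chi=\partial_tE_t\chi .$$
A finite signed measure is determined by its Fourier transform. Hence every bounded measurable function $\varphi$ of $(G,\mathbb X_S,\mathbb Y)$ satisfies
$$E_{t''}\varphi-E_{t'}\varphi=\int_{t'}^{t''}E_t(\Lambda_t\varphi)\,dt . \tag{F.5}$$

*The 4th Step (the size of the score).* Block $0$ has $d'\ge d\{1-3/(4L)\}$ free columns, so $(d/d')^L\le4$. Apply Lemma L1 with sample size $d'$, dimension $D=n$ and unit weights. Its condition holds because $qL^{13}/n\to0$. For unit vectors $v,v'$, (B.2) gives
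$$\Big\|\sum_{m=1}^L(-1)^mc_mv^\top W_mv'\Big\|_q^2\le\frac{Cq}{n}\sum_{m=1}^Lc_m^2\delta^{-m}\le\frac{Cq}{nN},\qquad \|v^\top W_Lv'\|_q^2\le\frac{Cq}n\delta^{-L}.$$

Let $d''=d_1-k-1$, so that $q\le\min(n,d'')$. The component of $\bar\Delta_lv'$ along $v'$ is distributed as $\chi^2_{d''}/d''-1$. Its orthogonal component has squared norm distributed as $\chi^2_{d''}\chi^2_{n-1}/d''^2$, with independent chi-square variables. Hence the $L^q$ norm of $\|\bar\Delta_lv'\|$ is at most $C\sqrt{n/d''}\le CL$.

Condition on the $\bar\Delta_l$, which are independent of $W_L$, and use the first and third bounds in (B.2). This yields
$$\|v^\top(\Pi-c_0I)v'\|_q\le C\sqrt{q/(nN)} .$$
The vectors $y_1,y_2$ are independent of $\Pi$, and the $L^q$ norm of $\|y_1\|\|y_2\|$ is at most $Cn$. The trace is a sum of $n$ terms of the form just bounded. Thus $\Pi-c_0I$ contributes at most $C\sqrt{nq/N}$ to $\|\Lambda_t\|_q$. Since $|c_0|\le N^{-1/2}$, Bernstein's inequality gives the same bound for $c_0\{y_1^\top y_2-n(O_t)_{12}\}$. Therefore
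$$\|\Lambda_t\|_q\le C\sqrt{nq/N}\le Cq, \tag{F.6}$$
uniformly in $t$ and in good $B_S$.

*The 5th Step (selection).* Let $\mathcal A_S=\{|\widehat{\mathcal M}\triangle S|\le k/2\}$. On this event, $|\widehat{\mathcal M}|\le2k$ and $|\widehat{\mathcal M}\cap S|\ge k/2$. Averaging over $S$ shows that some $S$ satisfies
$$P_*(\mathcal A_S)\le2^k(2k/p_1)^{k/2}\le p^{-k/6},$$
where we used $p_1/k\ge\lambda\ge p^{1/3}\log^4n$.

Put $\pi(t)=P_{S,t}(\mathcal A_S)$. Then $\pi(0)\le2p^{-k/6}\le e^{-q}$. By (F.5), (F.6) and Hölder's inequality, $\pi$ is Lipschitz and $|\pi'|\le Cq\,\pi^{1-1/q}$ almost everywhere. For small enough $t_*$, it follows that
$$\pi(t_*)^{1/q}\le e^{-1}+Ct_*\le1/2 .$$
The mixture $P_{S,t_*}$ gives weight at least $1/2$ to $\Theta_{k'}\subset\Theta_k$. Some parameter in this class therefore has $P(\mathcal A_S)\le2^{1-q}\le p^{-ck}$. Its nonzero coefficients equal $\vartheta=2t_*\nu_0/\sqrt k\ge c\underline R/\sqrt k$.

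It remains to treat $d<n/2$ and $k=1$, where $\underline R\le\sqrt{2/N}$. Let each factor load equally on its own $\lceil2\lambda\rceil$ predictors, scaled so that $B^\top B=\lambda I$. Take $\Psi=I/2$, $\gamma=0$, $p_1=p$ and $\nu_0=N^{-1/2}$, and move $\theta$ as in the second step. Only the covariance of $(\widetilde{\mathbb X}_S,\widetilde{\mathbb Y})$ changes. Its ordinary score is $\Lambda_t$ with $\Pi=\nu_0I$, which satisfies (F.6). The argument of the fifth step applies unchanged.

Finally, given an estimator $\check\theta$, select $\{j:|\check\theta_j|\ge\vartheta/2\}$. More than $k/2$ mistakes force $\|\check\theta-\theta\|_{(k)}\ge\vartheta\sqrt{k/8}\ge c\underline R$. This proves the estimation bound. ∎
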